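# Minimal Lifted Networks for Damped Belief Propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

Lifted belief propagation (BP) saves work by computing each repeated message only once. The standard exact constructions find repetitions by color refinement. Singla and Domingos (2008) stated that this yields the minimal lifted network, but with normalized messages it can keep linearly many groups where a constant number suffice. For every Markov logic network with finite weights and any evidence, we define a lifted network that is exact for BP, with or without logarithmic damping, and is never larger than the one found by color refinement. For all but finitely many step sizes, with the exceptions depending on the instance, it is the unique minimal lifted network: the messages it keeps apart really are different. For rational weights we construct it in time polynomial in the size of the ground network, deterministically for clauses and by a randomized algorithm for arbitrary features given as truth tables. In contrast, for undamped BP and a fixed model with a non-clausal feature, finding the minimal lifted network is PSPACE-hard.

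## Introduction

Relational models generate large graphical models with a great deal of repetition, and lifted inference aims to pay for each repeated computation once. For BP this aim leads to a precise question: which messages are equal throughout the run? The answer determines the smallest network on which BP can be simulated by sharing messages.

Jaimovich, Meshi, and Friedman (2007) lifted BP in the absence of evidence. Singla and Domingos (2008) handled evidence with their lifted network construction algorithm, LNC. Their main theorem states that there is a unique minimal lifted network, that LNC returns it, and that BP on it reproduces ground BP. Kersting, Ahmadi, and Natarajan (2009) extended the construction to general factor graphs as color passing, a form of color refinement, which runs in quasi-linear time (Berkholz, Bonsma, & Grohe 2017). Later methods use automorphisms (Bui, Huynh, & Riedel 2013) or recognize permuted and commutative arguments (Luttermann *et al.* 2024; Luttermann, Möller, & Gehrke 2026).

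All of these methods compare the structure of the network. Kersting *et al.* (2010) observed that this is pessimistic, and grouped nodes by the numerical messages seen during a run. Singla, Nath, and Domingos (2014) traded exactness for size. To our knowledge, no earlier work characterizes the messages that actually coincide. In particular, LNC does not: it is exact, but we show that for normalized messages it is not minimal, even on the running example of its paper.

We obtain such a characterization by letting BP be damped, as it often is in practice. We define one lifted network $\mathbf L^*$ that is exact for every step size, including undamped BP, and is at least as coarse as the networks above that rest on structure alone. For finite weights and all but finitely many step sizes, no smaller exact network exists. For rational weights, $\mathbf L^*$ can be computed in polynomial time. We also prove that the undamped problem is PSPACE-hard when non-clausal features are allowed. Its complexity for clauses remains open.

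Several ingredients come from other areas. Signed partitions appear in the study of anti-synchrony (Neuberger, Sieben, & Swift 2019; Aguiar & Dias 2021). Jiménez-Pastor, Jacob, and Pogudin (2022) compute linear reductions of rational differential equations by random evaluation. Generic parameters and transcendence have been used to separate nodes in graph neural networks (Amir *et al.* 2023; Khalife & Basu 2023; Bravo, Kozachinskiy, & Rojas 2024). There the network is chosen to imitate color refinement, whereas our update rule is given and obeys identities that color refinement misses. Our minimality proof uses a theorem of Ax (1971), in the manner of the structure theorem of Risch (1979).

## Background

### Belief Propagation

We consider Boolean variables, called atoms, and factors $\exp(w_cg_c)$, where the feature $g_c$ is a Boolean function and $w_c$ is a finite nonzero weight. The factor graph has an edge $i=(c,x)$ for each argument $x$ of $c$. Let $N$ be the number of edges, $k$ the largest arity of a feature, and $\Delta$ the largest degree of an atom. We write $w_i$ and $g_i$ for the weight and feature of edge $i$, and $j\sim i$ if $j$ is another edge of the same feature.

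Each edge has a sign $\sigma_i$. In a clause it is the sign of the literal, and otherwise it is $+1$. The bit $\xi_i$ is the truth value of $x$ if $\sigma_i=+1$, and its negation otherwise.

We represent a normalized message by its log-odds in favor of $\xi_i=1$. Let $h_i$ be the message from $c$ to $x$. The belief of $x$, as log-odds of being true, and the message from $x$ to $c$ are

$$b_x=\sum_{j\text{ at }x}\sigma_jh_j,\qquad a_i=\sigma_ib_x-h_i. \tag{1}$$

The sum-product update (Pearl 1988) is

$$F_i(h)=\log\frac{\sum_{\xi:\,\xi_i=1}\exp\big(w_ig_i(\xi)+\sum_{j\sim i}\xi_ja_j\big)}{\sum_{\xi:\,\xi_i=0}\exp\big(w_ig_i(\xi)+\sum_{j\sim i}\xi_ja_j\big)}. \tag{2}$$

Note that $|F_i|\le|w_i|$, so $F$ is bounded. BP with *step size* $\alpha\in(0,1]$ is the iteration

$$h^0=0,\qquad h^{t+1}=(1-\alpha)h^t+\alpha F(h^t). \tag{3}$$

For $\alpha=1$ this is the flooding schedule used by Singla and Domingos. For $\alpha<1$ it is damping in the logarithmic domain (Heskes 2003).

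### Markov Logic

A Markov logic network (MLN) $\mathbf M$ is a finite set of weighted formulas (Richardson & Domingos 2006), which we take to be quantifier-free and function-free. Given constants $\mathbf C$, each grounding of a formula is a feature. We substitute the evidence $\mathbf E$, discard features that are constant or have weight zero, and discard atoms with no edges. The result is the *ground network*. If $\mathbf M$ consists of clauses, so does the ground network. All comparisons between lifting methods below refer to the same ground network.

## Minimal Lifted Belief Propagation

We call $h_i$, $a_i$ and $b_x$ the three kinds of *signal*. By (1), every signal is a linear form in $h$ with integer coefficients.

**Definition 1** A *lifted network* is a partition of the signals of each kind into classes. Each class has a representative, and each signal $p$ has a sign $\epsilon_p$. The network asserts the identities $p=\epsilon_p\bar p$, where $\bar p$ is the representative of $p$. It is *exact for $\alpha$* if these identities hold at $h^t$ for every $t$. It is *minimal for $\alpha$* if it is exact and has the fewest classes.

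Lifted BP stores one number per class. It updates that number by the equation (1) or (3) of the representative, with each input $p$ replaced by $\epsilon_p$ times the number stored for its class. Collecting equal inputs gives integer edge weights, which may now be negative or zero. By induction on $t$, an exact network reproduces every message and belief of ground BP.

Being equal at every step, or opposite at every step, is an equivalence relation on the signals of each kind, and every exact network refines it. So the minimal partition is unique. The difficulty is to find it.

**Definition 2** Let $P\subseteq\mathbb R^N$ be the subspace on which a network's identities among the $h_i$ hold. The network is *stable* if $F(P)\subseteq P$ and its other identities also hold on $P$.

Stability is the usual certificate of exactness. LNC gives a stable network: its belief classes are the supernodes, and its message classes are the argument positions of the superfeatures. Color passing, with or without interchangeable arguments, and automorphism orbits also give stable networks.

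Call a subspace of $\mathbb R^N$ *rational* if it is defined by rational linear equations. Put $W_0=\{0\}$, and let $W_{t+1}$ be the smallest rational subspace containing $F(W_t)$. By induction these spaces increase, so they are constant from $t=N$ on. Their limit $W$ is the smallest rational subspace with $F(W)\subseteq W$.

**Definition 3** The network $\mathbf L^*$ puts two signals $p,p'$ of the same kind in one class iff $p=\pm p'$ on $W$, and records the corresponding sign.

For clauses, $\mathbf L^*$ can be found by partition refinement. Call an edge *unit*, *binary* or *long* if its clause has one, two or more literals. Set

$$A_i=\prod_{j\sim i}(1+e^{a_j}),\qquad s_i=\sum_{j\sim i}a_j,\qquad \varphi(u)=\log\big(2\cosh(u/2)\big).$$

Equation (2) becomes $F_i=\log A_i-\log(A_i-1+e^{-w_i})$. We split this as $F_i=\kappa_i+R_i$, and give each non-unit edge a *key*, as follows.

| Edge | $\kappa_i$ | $R_i$ | Key |
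|---|---|---|---|
| unit | $w_i$ | $0$ | none |
| binary, with $j\sim i$ | $w_i/2$ | $\varphi(a_j)-\varphi(a_j+w_i)$ | $\lvert w_i\rvert$ and $\operatorname{sign}(w_i)\,a_j$ |
| long | $0$ | $F_i$ | $w_i$, $s_i$, and the multiset of pairs $\{a_j,-a_j\}$ for $j\sim i$ |

The *key on a subspace* $U$ is obtained by restricting these linear forms to $U$.

The algorithm, shown in Table 1, encodes the keys in a colored weighted digraph. A partition of its nodes is *lumpable* if it refines the coloring and any two nodes in one block send the same total weight to each block.

**Table 1: Minimal network construction for clauses.**

```
function MNC(ground network of clauses)
  for each form p among ±h_i, ±a_i, ±b_x, and s_i (i long)
      create a node <p> with color (form, p(κ))
      for each non-unit edge j such that h_j occurs in p
          add an arc <p> → [j], weighted by the coefficient of h_j
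  for each edge j
      create a node {j} with color (pair)
      add arcs of weight 1 from {j} to <a_j> and to <−a_j>
  for each binary edge i, with j ~ i
      create a node [i] with color (binary, |w_i|)
      add an arc of weight 1 from [i] to <sign(w_i) a_j>
  for each long edge i
      create a node [i] with color (long, w_i)
      add arcs of weight 1 from [i] to <s_i> and to each {j}, j ~ i
  compute the coarsest lumpable partition
  merge signals p, p' of the same kind, with sign ε,
      whenever <p> and <εp'> lie in one block
  return the resulting lifted network
```

**Theorem 1** Let $\mathbf M$ be an MLN with finite real weights, $\mathbf C$ a finite set of constants, and $\mathbf E$ any evidence.

1. $\mathbf L^*$ is exact for every $\alpha\in(0,1]$. Every stable network, including that of LNC, refines it.
2. For all but finitely many $\alpha\in(0,1]$, $\mathbf L^*$ is the unique minimal lifted network. More strongly, for each $T\ge N$ and all but finitely many $\alpha$, signals of the same kind in different classes have different absolute values at step $T$.
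3. If the weights are rational and the features are clauses, MNC returns $\mathbf L^*$ using $O(k\Delta N\log^2N)$ arithmetic operations.
4. If the weights are rational and the ground features are arbitrary truth tables, $\mathbf L^*$ can be computed in randomized polynomial time with bounded error.

The exceptional step sizes in part 2 depend on the instance. As there are finitely many, every sufficiently small positive amount of damping avoids them.

**Proof of part 1.** By (3) and induction, $h^t\in W_t\subseteq W$, so $\mathbf L^*$ is exact. The subspace $P$ of a stable network is rational and $F$-invariant, so it contains $W$. All identities of that network therefore hold on $W$. □

**Proof of part 2.** Equation (3) defines $h^t$ as a real-analytic function of $\alpha$ on all of $\mathbb R$. We show that this function satisfies no unexpected rational linear relation.

**Lemma 1** If a rational linear form $\ell$ does not vanish on $W_t$, then $\ell(h^t)$ is not the zero function of $\alpha$.

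*Proof.* We use the following case of Ax (1971, Theorem 3).

> If $u_1,\dots,u_n$, $n\ge1$, are real-analytic functions on $\mathbb R$ that are $\mathbb Q$-linearly independent modulo constants, then $\mathbb R(u_1,\dots,u_n,e^{u_1},\dots,e^{u_n})$ has transcendence degree at least $n+1$ over $\mathbb R$.

Let $Y$ be a finite-dimensional $\mathbb Q$-space of analytic functions of $\alpha$, of dimension $n$ modulo constants. Write $K(Y)=\mathbb R(\alpha,u,e^u:u\in Y)$. Call $Y$ *tight* if $K(Y)$ has transcendence degree $n+1$ over $\mathbb R$. Ax's theorem gives an extension rule.

> (E) Let $Y$ be tight, and let $u_1,\dots,u_r$ be $\mathbb Q$-independent modulo $Y+\mathbb R$. If all $u_\nu$ lie in $K(Y)$, then the $e^{u_\nu}$ are algebraically independent over $K(Y)$. If all $e^{u_\nu}$ lie in $K(Y)$, then the $u_\nu$ are algebraically independent over $K(Y)$. In either case $Y+\sum_\nu\mathbb Qu_\nu$ is tight.

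Indeed, the transcendence degree must rise by at least $r$, and up to an algebraic extension there are only $r$ new generators.

Let $H_t$ and $G_t$ be the $\mathbb Q$-spans of the coordinates of $h^t$ and of $F(h^t)$, respectively. Put

$$Y_t=\sum_{s<t}(H_s+G_s),\qquad Z_t=Y_t+H_t.$$

We prove by induction the following statement, which implies the lemma.

> $(\mathrm I_t)$ $Y_t$ is tight, $H_t\subseteq K(Y_t)$, and $\ell(h^t)\notin Y_t+\mathbb R$ for every rational form $\ell$ that does not vanish on $W_t$.

This is trivial for $t=0$. Assume $(\mathrm I_t)$.

*Step 1: the exponentials of $h^t$ are independent.* Choose rational coordinates $v_1,\dots,v_d$ on $W_t$ in which every $h_i$ has integer coefficients. The functions $v_\nu(h^t)$ span $H_t$, lie in $K(Y_t)$, and are independent modulo $Y_t+\mathbb R$. By (E), the functions $z_\nu=e^{v_\nu(h^t)}$ are algebraically independent over $K(Y_t)$, and $Z_t$ is tight. By (2), $e^{F_i}=\rho_i(e^{v_1},\dots,e^{v_d})$ on $W_t$, for a rational function $\rho_i$ with real coefficients.

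*Step 2: if $\ell$ is rational and $\ell(F(h^t))\in Z_t+\mathbb R$, then $\ell\circ F$ is constant on $W_t$.* After scaling, we may assume that $\ell$ has integer coefficients and

$$\ell(F(h^t))=u+\sum_\nu m_\nu v_\nu(h^t),\qquad u\in Y_t+\mathbb R,\quad m_\nu\in\mathbb Z.$$

Exponentiating gives $z^{-m}\prod_i\rho_i(z)^{\ell_i}\in K(Y_t)$. By Step 1, this rational function of $z$ must be constant. Hence $\ell\circ F-\sum_\nu m_\nu v_\nu$ is constant on $W_t$. Since $F$ is bounded, $m=0$, which proves the claim.

*Step 3: the new logarithms are independent.* Among the restrictions $F_i|_{W_t}$, choose a $\mathbb Q$-basis $\psi_1,\dots,\psi_r$ of their span modulo constants. By Step 2, the functions $\psi_\nu(h^t)$ are independent modulo $Z_t+\mathbb R$. Their exponentials lie in $K(Z_t)$. By (E), they are algebraically independent over $K(Z_t)$, and $Y_{t+1}=Z_t+G_t$ is tight. Equation (3) gives $H_{t+1}\subseteq K(Y_{t+1})$.

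*Step 4: damping prevents new relations.* Suppose $\ell$ is rational and $\ell(h^{t+1})\in Y_{t+1}+\mathbb R$. On $W_t$, write $\ell\circ F=\lambda+\sum_\nu n_\nu\psi_\nu$, with $\lambda$ real and $n_\nu$ rational. By (3),

$$(1-\alpha)\ell(h^t)+\alpha\lambda+\alpha\sum_\nu n_\nu\psi_\nu(h^t)=u+\sum_\nu m_\nu\psi_\nu(h^t)$$

for some $u\in Z_t+\mathbb R$ and rational $m_\nu$. Step 3 allows us to compare coefficients over $K(Z_t)$. This gives $\alpha n_\nu=m_\nu$ as functions of $\alpha$, so every $n_\nu$ is zero.

Thus $\ell\circ F=\lambda$ on $W_t$. This space contains $h^0,\dots,h^t$, so

$$\ell(h^{t+1})=\lambda\big(1-(1-\alpha)^{t+1}\big).$$

Since $F$ is bounded, $h^s=O(\alpha^s)$ as $\alpha\to+\infty$. Every element of $Y_{t+1}+\mathbb R$ is therefore $O(\alpha^t)$, which forces $\lambda=0$. So $\ell$ vanishes on $F(W_t)$, and hence on $W_{t+1}$. This proves $(\mathrm I_{t+1})$. □

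Now fix $T\ge N$, so that $W_T=W$. If $\mathbf L^*$ separates two signals $p,p'$ of the same kind, neither $p-p'$ nor $p+p'$ vanishes on $W$. By Lemma 1, their values at $h^T$ are nonzero analytic functions of $\alpha$. Each has finitely many zeros in $[0,1]$, and there are finitely many pairs $p,p'$. For every other $\alpha$, no exact network can merge signals that $\mathbf L^*$ separates. □

**Proof of part 3.** We first show that the keys account for all rational linear relations among clause updates.

**Lemma 2** Let the weights be rational and let $U$ be a rational subspace. Edges with equal keys on $U$ have equal $R_i$ on $U$. The constant $1$, together with one $R_i$ for each key, is a $\mathbb Q$-linearly independent family of functions on $U$.

*Proof.* The first assertion follows because $\varphi$ is even and

$$\log A_i=s_i/2+\sum_{j\sim i}\varphi(a_j). \tag{4}$$

For the second we need an elementary fact.

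> $(*)$ Let $\ell_0,\ell_1,\dots,\ell_m$ be linear forms, with $\ell_1,\dots,\ell_m$ pairwise distinct up to sign. If $\ell_0+\sum_{\nu\ge1}n_\nu\varphi(\ell_\nu)=0$, then $\ell_0=0$ and all $n_\nu=0$.

Taking odd parts gives $\ell_0=0$. Restrict to a line through the origin on which the absolute slopes $\beta_\nu$ of the other forms are distinct. We have $\varphi(0)=\log2$, and for $\beta>0$,

$$\varphi(\beta u)=\beta u/2+e^{-\beta u}+O(e^{-2\beta u})\qquad(u\to+\infty).$$

Comparing linear terms, then constant terms, then the slowest remaining exponential proves $(*)$. By (4) and $(*)$, the key of a long edge is determined by $w_i$ and $A_i|_U$.

Suppose $n_0+\sum_in_iR_i=0$ on $U$, with one edge $i$ per key. Scale so that all coefficients are even integers. Choose coordinates $v$ on $U$ in which all $a_j$ have integer coefficients. Let $q$ be a common denominator of the weights, and put

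$$\omega_i=qw_i\ne0,\qquad y=e^{1/q},\qquad z_\nu=e^{v_\nu}.$$

Exponentiating the relation gives an identity between rational functions of $y$ and $z$ with rational coefficients. Since $e$ is transcendental, the identity remains true when $y$ is an indeterminate.

In this identity, a long edge contributes $(A_i/D_i)^{n_i}$, where $D_i=A_i-1+y^{-\omega_i}$. The remaining factors are monomials, factors free of $y$, and binomials $z^m+y^{-\omega}$ with $\omega\neq0$.

Fix a long edge $i$ whose clause has $l\ge2$ other literals. Let $\eta\neq0$ be a root of $D_i$, as a function of $y$, in the algebraic closure of $\mathbb Q(z)$. We claim that no other factor vanishes at $\eta$.

- If $z^m+\eta^{-\omega}=0$, then $(1-A_i)^{\omega}=(-z^m)^{\omega_i}$. Setting all $z_\nu=1$ gives $(2^l-1)^\omega=1$, which is false.
- If $D_{i'}(\eta)=0$ for a long edge $i'$ with $l'$ other literals, then $(1-A_i)^{\omega_{i'}}=(1-A_{i'})^{\omega_i}$. Setting all $z_\nu=1$ gives $(2^l-1)^{\omega_{i'}}=(2^{l'}-1)^{\omega_i}$. Neither base is a perfect power, so $l=l'$ and $\omega_i=\omega_{i'}$. Both $A_i$ and $A_{i'}$ exceed $1$ for positive $z$, so $A_i=A_{i'}$. The two keys are equal, and hence $i'=i$.

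To see that $2^l-1$ is not a perfect power, note that it is $3$ modulo $4$, so it is not a square. If it were $x^n$ with $n\ge3$ odd, then $(x^n+1)/(x+1)$ would be an odd divisor of $2^l$ greater than $1$.

The claim forces $n_i=0$ for every long edge. Now substitute $y=e^{v_0/q}$, with $v_0$ a new real variable, and take logarithms. Writing $j(i)$ for the partner of a binary edge $i$, we obtain

$$n_0v_0+\sum_in_i\big(\varphi(a_{j(i)})-\varphi(a_{j(i)}+w_iv_0)\big)=0.$$

The forms $a_{j(i)}+w_iv_0$ are pairwise distinct up to sign, because the keys differ. They also differ from all forms $\pm a_j$, because $w_i\ne0$. By $(*)$, all coefficients vanish. □

For a partition $\pi$ of the non-unit edges, let $S(\pi)$ be the span of $\kappa$ and the indicator vectors of the blocks. Let $\pi^*$ be the partition by keys on $W$. By Lemma 2, a rational form vanishes on $F(W)$ iff it vanishes on $S(\pi^*)$. Hence $W=S(\pi^*)$.

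Consider any lumpable partition of the digraph in Table 1, and let $\pi$ be its restriction to the nodes $[i]$. Form nodes in one block agree on $\kappa$ and on every block indicator, so they agree on $S(\pi)$. Pair nodes in one block then have the same pair $\{a_j,-a_j\}$ on $S(\pi)$. It follows that edges in one block of $\pi$ have the same key on $S(\pi)$. By Lemma 2, $F(S(\pi))\subseteq S(\pi)$, and so $W\subseteq S(\pi)$. Thus nodes in one block have the same form, pair or key on $W$.

Conversely, group the nodes by their form, pair or key on $W$. Since $W=S(\pi^*)$, this partition is lumpable. By the previous paragraph it is the coarsest lumpable partition, so MNC returns $\mathbf L^*$.

The digraph has $O(N)$ nodes and $O(k\Delta N)$ arcs. We apply the standard lumping algorithm (see Valmari & Franceschinis 2010). When a processed block splits, the totals into its largest piece follow by subtraction, whatever the signs of the weights. Each arc is therefore scanned $O(\log N)$ times. Sorting the affected nodes costs at most one more logarithmic factor. □

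**Proof of part 4.** It suffices to compute $W_{t+1}$ from $W_t$, with a polynomial bound on bit length that does not depend on $t$.

Take an integer basis of $W_t$, and define $y$ and $z$ as in Lemma 2. By (2), $e^{F_i}=P_i/Q_i$, where $P_i$ and $Q_i$ are sums of the same number of Laurent monomials in $y,z$. That number is at most $2^k$, and the exponents are written in binary. Since $e$ is transcendental, an integer form $\ell$ vanishes on $W_{t+1}$ iff

$$\rho_\ell:=\prod_i(P_i/Q_i)^{\ell_i}=1\quad\text{in }\mathbb Q(y,z).$$

Note that $\rho_\ell(1,\dots,1)=1$ for every $\ell$.

*Bit length.* We claim that $\rho_\ell=1$ iff both of the following hold:

- every irreducible Laurent polynomial has total multiplicity zero in $\rho_\ell$;
- $\rho_\ell(y,1,\dots,1)$ has order zero at $y=0$.

The first condition makes $\rho_\ell$ a monomial, necessarily with coefficient $1$. Boundedness of $F$ excludes $z$ from this monomial, and the second condition excludes $y$. The converse is clear.

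These conditions are integer linear equations in $\ell$. In characteristic zero, a nonzero root of a univariate polynomial with $m$ terms has multiplicity less than $m$. This is Hajós's lemma, and follows from a Vandermonde determinant. Applying it in a variable in which a given irreducible factor has a nonzero root bounds each multiplicity in $P_i$ or $Q_i$ by $2^k$. The coefficients in the second condition are at most $q|w_i|$ in absolute value.

So $W_{t+1}$ is the row space of an integer matrix with entries bounded by $2^k+q\max_i|w_i|$. By Cramer's rule, its reduced echelon basis has polynomial bit length, independently of $t$.

*Computation.* Since $\rho_\ell(1,\dots,1)=1$, we have $\rho_\ell=1$ iff all its logarithmic derivatives vanish. Hence $W_{t+1}$ is spanned by the vectors

$$\big(\partial\log(P_i/Q_i)\big)_{i=1}^N,$$

where $\partial$ ranges over the partial derivatives and the evaluation point ranges over positive integer points.

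Suppose the vectors collected so far span a proper subspace of $W_{t+1}$. Some integer $\ell$ annihilates them but has $\rho_\ell\neq1$. A logarithmic derivative of $\rho_\ell$ is then a nonzero rational function of at most exponential degree. By the Schwartz–Zippel lemma (Schwartz 1980), a random point with polynomially many bits enlarges the span, except with exponentially small probability. Thus $N$ random points suffice.

The resulting matrix has entries of at most exponential bit length. We evaluate it modulo a random prime of sufficiently large polynomial length, using repeated squaring. With high probability the prime divides neither a denominator nor the numerator of a fixed nonzero maximal minor in the pivot columns. The reduced echelon form modulo the prime is then the reduction of the true one. The bit-length bound lets us recover the latter by rational reconstruction (von zur Gathen & Gerhard 2013).

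After $N$ rounds we have a basis of $W$, and comparing the signals on it gives $\mathbf L^*$. □

These proofs use equation (1) only through the fact that the signals are integer linear forms in $h$. Since $W$ lies in the subspace of every stable network, MNC can therefore be run on the output of LNC, with its edge weights as coefficients. The parameters $N$ and $\Delta$ in part 3 are then those of the compressed network.

One might hope to save much more by replacing classes with arbitrary linear combinations of messages. For clauses, the possible saving on non-constant updates is at most a factor of two.

**Corollary 1** Suppose the features are clauses with rational weights. Let $m$ be the number of classes of $\mathbf L^*$ containing a signal $h_i$ for which $F_i$ is not constant on $W$. For all but finitely many $\alpha\in(0,1]$, any scheme that recovers every $h^t$ from a stored vector by a fixed linear map stores at least $m/2$ numbers.

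*Proof.* Let $r$ be the number of keys on $W$ with non-constant $R_i$. Each key allows at most two values of $\kappa_i$, so $m\le2r$.

These $r$ functions are $\mathbb Q$-independent modulo constants. Indeed, a constant combination equals its value at the origin, which is a combination of terms with every $a_j$ replaced by zero. The proof of Lemma 2 applies with these terms included, and forces the coefficients of the non-constant terms to vanish.

The corresponding $F_i$ can thus serve as $\psi_1,\dots,\psi_r$ in Lemma 1 for every $t\ge N$. By Step 3, the $r^2$ functions $\psi_\nu(h^t)$ with $N\le t<N+r$ are algebraically independent, so their determinant is a nonzero analytic function of $\alpha$. Away from its zeros, $F(h^N),\dots,F(h^{N+r-1})$ are linearly independent. By (3), they lie in the span of the iterates. □

Finally, we show that no efficient algorithm achieves minimality at every step size, unless PSPACE has efficient algorithms.

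**Theorem 2** There is a fixed pair of formulas, one of them non-clausal, such that for any fixed nonzero weights the following problem is PSPACE-hard. Given $\mathbf C$, $\mathbf E$ and two atoms, decide whether undamped BP gives them the same belief at every step. Computing the minimal lifted network for $\alpha=1$ is also PSPACE-hard.

*Proof.* The formulas, with weights $w$ and $w'$, are

$$\mathtt{Source}(x)\Rightarrow\mathtt P(x),\qquad \mathtt{Gate}(z,x_1,\dots,x_6,r_1,r_2)\Rightarrow(\mathtt P(z)\Leftrightarrow G).$$

In $G$, the four values of $(\mathtt P(r_1),\mathtt P(r_2))$ select among

$$\mathtt P(x_1)\Leftrightarrow\mathtt P(x_2),\qquad\neg(\mathtt P(x_3)\Leftrightarrow\mathtt P(x_4)),\qquad\mathtt P(x_5),\qquad\neg\mathtt P(x_6).$$

The predicates $\mathtt{Source}$ and $\mathtt{Gate}$ are fully observed, and $\mathtt P$ is unknown. Each object will be a source, the output $z$ of exactly one gate, or neither, in which case we call it *free*. The arguments of a gate are distinct. Its selectors and unused inputs are fresh free objects.

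*Gates are one-way.* Summing a gate factor over $\mathtt P(z)$ gives $1+e^{w'}$, whatever the inputs. So, as in a Bayesian network without evidence, induction shows that all messages from gates to their inputs are zero.

Write $m^t(x)=\tanh(b^t_{\mathtt P(x)}/2)$. All these values are $0$ at $t=0$. Free objects stay at $0$, and sources have value $\mu=\tanh(w/2)$ for $t\ge1$. With $\gamma=\tanh(w'/2)/4\neq0$, a gate satisfies

$$m^{t+1}(z)=\gamma\big(m^t(x_1)m^t(x_2)-m^t(x_3)m^t(x_4)+m^t(x_5)-m^t(x_6)\big).$$

*A pulse.* Multiply four sources in two ways, using three gates each time. A balanced tree has value $0$ before step 3 and $\gamma^3\mu^4$ from then on. A chain has value $0$ before step 4 and the same value $\gamma^3\mu^4$ from then on. A gate subtracting the chain from the tree has value $\delta=\gamma^4\mu^4\ne0$ at step 4, and $0$ at every other step.

*The simulation.* In a synchronous NAND network, each node $v$ has inputs $v',v''$ and a bit updated by $\beta_v(n+1)=1-\beta_{v'}(n)\beta_{v''}(n)$. Deciding whether a given node is ever on, from a given initial state, is PSPACE-hard. To see this, write one step of a linear bounded automaton as a layered NAND circuit and feed its outputs back to its inputs. Initialize each layer with its value on the initial configuration, and watch the accepting bit.

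Create three clock objects $c_i$ and three objects $v_i$ per node, with indices modulo 3.

- The gate of $c_i$ has $x_1=c_{i+1}$ and $x_2=c_{i+2}$, and $x_5$ is the pulse.
- The gate of $v_i$ has $x_1=c_1$, $x_2=c_2$, $x_3=v'_{i+1}$ and $x_4=v''_{i+2}$. If $\beta_v(0)=1$, then $x_5$ is the pulse.

All these objects have value $0$ through step 4. Put $\theta_0=\gamma\delta$ and $\theta_{n+1}=\gamma\theta_n^2$. By induction,

$$m^{5+n}(c_i)=\theta_n\ne0,\qquad m^{5+n}(v_i)=\theta_n\beta_v(n).$$

So $\mathtt P(v_0)$ has the same belief as a free atom at every step iff $v$ is never on. The latter belief is zero, so this is also the condition for the minimal network to merge the two. The construction has polynomial size, and PSPACE is closed under complement. □

## Examples

We compare $\mathbf L^*$ with LNC on the Friends & Smokers model of Singla and Domingos (2008). Both comparisons hold for every step size, including $\alpha=1$.

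### Symmetric Friendships

Take only the clause $\mathtt{Smokes}(x)\wedge\mathtt{Friends}(x,y)\Rightarrow\mathtt{Smokes}(y)$, with any nonzero weight. Let $\mathtt{Friends}$ be fully observed, symmetric and irreflexive, and let $\mathtt{Smokes}$ be unknown.

Each atom has equally many positive and negative occurrences. On the line where all $h_i$ are equal, we have $b_x=0$ and $a_i=-h_i$, so all $F_i$ are equal too. This line is invariant, and $\mathbf L^*$ has three classes for every nonempty friendship graph.

On a path of $n$ people, LNC separates atoms by their distance from the nearer end, and creates $\lceil n/2\rceil$ supernodes for $\mathtt{Smokes}$. Yet all interior atoms send and receive the same normalized messages. This is a counterexample to the minimality assertion in Theorem 1 of Singla and Domingos, for normalized messages. Their proof takes clauses attached to different supernodes to receive different messages, which need not be so. Their assertion that LNC is exact is unaffected.

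### Evidence That Cancels

The gap does not depend on uniform beliefs. Take their full five-clause MLN, with $\mathtt{Friends}$ fully observed. Arrange $n\ge3$ people of unknown smoking status in a directed friendship ring. Add a known smoker who befriends person 1, and a known nonsmoker whom person 1 befriends.

The evidence adds two opposite unit clauses of equal weight at person 1. Their messages cancel in that person's belief, so the subspace on which messages are invariant under rotation of the ring, and these two messages are equal, is $F$-invariant. Hence $\mathbf L^*$ has a number of classes independent of $n$. LNC and color passing treat person 1 as marked, and separate all $n$ people in the ring.

## Conclusion and Future Work

For MLNs with finite weights, we identified a lifted network that is exact at every step size and minimal at all but finitely many. It is never larger than the network of LNC, and can be smaller by a factor linear in the number of objects. For rational weights it is computable in polynomial time, with randomization needed only for non-clausal features. With such features, minimality for undamped BP is PSPACE-hard.

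Several questions remain. We do not know the complexity of undamped minimality when all features are clauses, and we give no explicit description of the exceptional step sizes. Our proofs use boundedness of the update, so they do not cover hard constraints. It would also be useful to remove the factor $\Delta$ from the running time, to construct $\mathbf L^*$ directly from the first-order model, and to measure the additional compression on real data.
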